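# Separation of Naive Extensions in Abstract Argumentation: A Moon–Moser Theorem for Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

An argumentation framework (AF) with $n$ arguments has at most $3^{n/3}$ naive extensions, by the Moon–Moser bound on maximal independent sets. This count ignores diversity, since many extensions may be small variations of one position. We group extensions into *$k$-camps*, the classes connected by steps that change fewer than $k$ arguments, and ask how many camps an AF can have.

We prove that for every $k\ge3$ the naive extensions of any AF, and so the maximal independent sets of any $n$-vertex graph, form at most $k^{n/k}$ camps. The exponent is asymptotically sharp as $k$ grows: for every $k\ge 3$ and infinitely many $n$, some AF has at least $(k/(e^3\ln k))^{n/k}$ naive extensions, any two at distance at least $k$. When $k$ is linear in $n$, naive semantics thus has polynomially many camps, whereas admissible, complete, stable, preferred, semi-stable and stage semantics can have exponentially many. The proof yields a polynomial-time approximation of the minimal diversity of naive extensions within additive error $\varepsilon n$, for every fixed $\varepsilon>0$. With collective attacks of bounded size, the number of naive camps at linear distance is subexponential, but it can be superpolynomial once conflicts involve four arguments.

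## 1 Introduction

Abstract argumentation [7] represents a debate as a directed graph of arguments and attacks. A semantics selects sets of jointly acceptable arguments, called *extensions*, and each extension describes one way to resolve the debate. A basic measure of the disagreement that an AF can express is the number of its extensions [2, 8]. For naive semantics, Moon and Moser's theorem [19] bounds this number by $3^{n/3}$.

Fichte, Hecher, Mahmood and Wang [13] proposed to measure disagreement by the size of the symmetric difference of extensions. Their aim is to tell marginal differences from fundamental ones. They classify the complexity of several distance problems, and they observe that the distances occurring in an AF, its *levels of diversity*, can have gaps. They leave minimal diversity and parameterized complexity for future work.

Their distinction raises a structural question: *how many fundamentally different positions can an AF hold?* Two distant extensions do not mark a fundamental divide if a sequence of small concessions leads from one to the other. A divide is fundamental when every route across it contains a large step.

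**Example 1.** A town debates the use of a vacant site. Arguments $p_1,p_2,p_3$ propose three different buildings. Arguments $g,m,t$ propose a garden, a market and a row of trees, which are compatible with one another. Each $p_i$ is in mutual attack with all five other arguments. The naive extensions are
$$\{p_1\},\quad \{p_2\},\quad \{p_3\},\quad \{g,m,t\}.$$
The first three are at distance 2 from each other and at distance 4 from the last. There are four extensions but only two camps: to build or not to build. ◁

The same notion is studied for random constraint satisfaction problems, whose solutions can shatter into exponentially many clusters at linear distance [1]. We show that this never happens for naive extensions, whatever the attack graph.

**Contributions.** Let $n$ be the number of arguments and let $k\ge 3$.

1. The naive extensions of every AF form at most $k^{n/k}$ $k$-camps (Theorem 4). In particular, an AF whose naive extensions have minimal diversity at least $k$ has at most $k^{n/k}$ of them. For $n$ large in terms of $k$, both bounds are sharp up to a factor $1-o(1)$ in the exponent as $k\to\infty$ (Theorem 7).
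2. Exponentially many naive extensions force the levels of diversity to have bounded gaps up to a linear distance (Corollary 9). This and the bound on camps fail for six other standard semantics (Theorem 10).
3. With collective attacks of bounded size, there are subexponentially many naive camps at linear distance. If the minimal diversity itself is linear, there are polynomially many naive extensions (Theorems 12–14).
4. For naive semantics, a list meeting every $k$-camp can be computed in time $k^{O(n/k)}n^{O(1)}$. Minimal diversity can be approximated within additive error $\varepsilon n$ in time $n^{O(1/\varepsilon)}$, and the exponent must depend on $\varepsilon$ unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorems 15–17).

| Semantics | Number of $\lceil\varepsilon n\rceil$-camps | Number of extensions if minimal diversity is $\ge\varepsilon n$ |
|---|---|---|
| naive | $n^{\Theta(1/\varepsilon)}$ (Th. 4, 7) | $n^{\Theta(1/\varepsilon)}$ (Th. 4, 7) |
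| adm, comp, stab, pref, semi, stag | $2^{\Theta(n)}$ (Th. 10) | $2^{\Theta(n)}$ (Th. 10) |
| naive, conflicts of size $\le r$ | at most $2^{O(n^{1-1/(r-1)}\log^2 n)}$; superpolynomial for $r\ge4$ (Th. 12, 13) | polynomial (Th. 14) |

*Table 1. Worst-case bounds at linear distance, for fixed $r$ and $\varepsilon$. Lower bounds hold for sufficiently small $\varepsilon$ and infinitely many $n$.*

Statements marked (⋆) are proved in the appendix.

**Related Work.** Kahn and Park [15] describe the graphs that come close to the Moon–Moser bound. The closest counting result to ours is due to Nagy [20]. He shows that there are $O(2^{n/(j+1)})$ independent sets in which every outside vertex has at least $j\ge2$ neighbours. Such sets are particular one-element $(j+1)$-camps. By Theorem 7, camps in general are far more numerous.

Dall'Asta, Pin and Ramezanpour [5] show that maximal independent sets are connected by local rearrangements. In graphs of bounded degree this gives a single cluster at a constant scale, but they note that high degrees can force large rearrangements. We know of no earlier bound on the number of clusters in arbitrary graphs that takes their separation into account.

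Our main proof builds on the minimum-degree recursion used by Wood [24] and Nagy [20]. It bounds a count through the success probability of a randomized algorithm, in the manner of Paturi, Pudlák and Zane [22]. The exchanges it uses correspond to the *generating subgraphs* from the theory of well-covered graphs [18]. The new ingredient is Lemma 6, which turns the boundary of a camp into a degree condition. For collective attacks we adapt the sampling argument of Katz and Trevisan [16] and apply a theorem of Yolov [25].

## 2 Preliminaries

**Complexity Classes.** A parameterized problem is in FPT if it can be solved in time $f(t)\,n^{O(1)}$, where $t$ is the parameter and $f$ is computable. *Multicoloured Independent Set* asks whether a graph partitioned into $t$ cliques has an independent set meeting every clique. It is W[1]-hard for the parameter $t$ [12].

**Abstract Argumentation.** An AF is a finite directed graph $F=(A,R)$ with $n=|A|\ge 1$. A set $S\subseteq A$ is *conflict-free* if it contains no attack. It *defends* $a$ if it attacks every attacker of $a$. Its *range* consists of $S$ and all arguments attacked by $S$.

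A conflict-free set is *naive* if it is inclusion-maximal, *stable* if its range is $A$, and *stage* if its range is inclusion-maximal among conflict-free sets. It is *admissible* if it defends its members. An admissible set is *complete* if it contains all arguments it defends. It is *preferred* if it is inclusion-maximal among admissible sets, and *semi-stable* if its range is. We write $\sigma(F)$ for the set of extensions under semantics $\sigma$.

**Conflict Graphs.** The *conflict graph* of $F$ has the non-self-attacking arguments as vertices, and two are adjacent if one attacks the other. The naive extensions of $F$ are exactly the maximal independent sets of this graph.

Conversely, we regard an undirected graph as a *symmetric* AF, with mutual attacks along its edges and no self-attacks. In such an AF every conflict-free set is admissible and every naive extension is stable [4]. Hence naive, stable, preferred, semi-stable and stage semantics coincide there, and our results on naive semantics apply to all five.

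We write $N(v)$ and $N[v]$ for the open and closed neighbourhoods of a vertex $v$, and we put $G_v=G-N[v]$.

## 3 Camps in Abstract Argumentation

As in [13], the distance between two sets is $d(S,T)=|S\triangle T|$.

**Definition 2.** Let $F$ be an AF, $\sigma$ a semantics and $k\ge1$ an integer. Join two $\sigma$-extensions if their distance is less than $k$. The connected components of the resulting graph are the *$k$-camps* of $F$, and $c_\sigma(F,k)$ is their number.

The *minimal diversity* $\mu_\sigma(F)$ is the least distance between two distinct $\sigma$-extensions. It is $\infty$ if there are fewer than two.

Thus $c_\sigma(F,k)$ is the largest number of groups into which $\sigma(F)$ can be partitioned so that extensions from different groups are at least $k$ apart. We have $\mu_\sigma(F)\ge k$ exactly when every $k$-camp has one element.

**Example 3.** Under naive semantics, the AF of Example 1 has four 2-camps, two $k$-camps for $k\in\{3,4\}$, and one 5-camp.

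Now take $n/k$ disjoint cliques of size $k\ge3$. There are $k^{n/k}$ naive extensions, and many pairs of them are far apart. Yet they form a single 3-camp, because the choice in each clique can be changed separately. ◁

We consider two computational tasks.

> **Camp Representatives**
> *Input:* an AF $F$ and an integer $k$.
> *Task:* output a list of $\sigma$-extensions that meets every $k$-camp.

> **Minimal Diversity**
> *Input:* an AF $F$ with at least two $\sigma$-extensions.
> *Task:* output two distinct $\sigma$-extensions that are as close as possible.

## 4 The Number of Camps

### 4.1 Naive Semantics

Our main theorem concerns the following randomized greedy procedure, which always returns a maximal independent set.

> **Sample**$(G,k)$
> 1. If $G$ has no vertices, return $\emptyset$.
> 2. Take a vertex $v$ of minimum degree $\delta$, and put $m=\max\{k,\delta+1\}$.
> 3. Choose $y\in N[v]$ at random: each neighbour of $v$ has probability $1/m$, and $v$ has probability $1-\delta/m$.
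> 4. Return $\{y\}\cup\text{Sample}(G_y,k)$.

**Theorem 4.** *Let $k\ge3$ and let $G$ be a graph with $n$ vertices. For every $k$-camp $\mathcal K$ of maximal independent sets of $G$,*
$$\Pr[\,\mathrm{Sample}(G,k)\in\mathcal K\,]\ \ge\ k^{-n/k}.$$
*Consequently, every AF $F$ with $n$ arguments satisfies*
$$c_{\mathrm{nai}}(F,k)\le k^{n/k}.$$

We need two lemmas. Two distinct maximal independent sets $S,T$ form an *exchange* if every vertex of $S\setminus T$ is adjacent to every vertex of $T\setminus S$. The first lemma is an elementary fact about the generating subgraphs of [18], and we do not claim it as new.

**Lemma 5.** *Any two maximal independent sets $S,T$ are connected by a sequence of exchanges in which every set contains $S\cap T$.*

*Proof.* We use downward induction on $|S\cap T|$. There is nothing to prove if $S=T$ or if $S,T$ form an exchange. Otherwise there are non-adjacent vertices $s\in S\setminus T$ and $t\in T\setminus S$. The set $(S\cap T)\cup\{s,t\}$ is independent, so it extends to a maximal independent set $Q$. Both $S\cap Q$ and $Q\cap T$ properly contain $S\cap T$. Apply the induction hypothesis to $S,Q$ and to $Q,T$. ∎

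The second lemma says that a camp can avoid a vertex only through many neighbours or through neighbours of large degree.

**Lemma 6.** *Let $\mathcal K$ be a $k$-camp of maximal independent sets, and let $v$ be a vertex that lies in no member of $\mathcal K$. Then some member of $\mathcal K$ contains a non-empty set $X\subseteq N(v)$ such that $\deg(y)\ge k-|X|$ for all $y\in X$.*

*Proof.* Choose $S\in\mathcal K$ so that $J=S\setminus N(v)$ is as large as possible. Extend the independent set $J\cup\{v\}$ to a maximal independent set $T$. Since $v\in T$, we have $T\notin\mathcal K$.

By Lemma 5, a sequence of exchanges leads from $S$ to $T$ through sets containing $J$. It has consecutive sets $S'\in\mathcal K$ and $T'\notin\mathcal K$, and these satisfy $d(S',T')\ge k$. The choice of $S$ gives
$$S'\setminus N(v)=J\subseteq T'.$$
Hence $X=S'\setminus T'$ is a subset of $N(v)$. It is non-empty because distinct maximal independent sets are incomparable. Every $y\in X$ is adjacent to all of $T'\setminus S'$, which has at least $k-|X|$ elements. ∎

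*Proof of Theorem 4.* Put $\beta=k^{1/k}$. We use two inequalities:
$$\beta^x\ge x\qquad\text{for } x\ge k, \tag{1}$$
$$\Bigl(1-\frac jk\Bigr)\beta^{j+1}\ge1\qquad\text{for } 0\le j\le k-1. \tag{2}$$
The first holds because $(\ln x)/x$ decreases for $x\ge e$. In the second, the logarithm of the left side is concave in $j$, and it is non-negative at $j=0$ and at $j=k-1$.

We argue by induction on $n$, the case $n=0$ being trivial. Let $v$ and $\delta$ be as in the procedure, and let $p(y)$ be the probability of choosing $y$. Let $Y$ be the set of vertices of $N[v]$ that lie in some member of $\mathcal K$. Every maximal independent set meets $N[v]$, so $Y\ne\emptyset$.

The map $T\mapsto T\cup\{y\}$ is a distance-preserving bijection from the maximal independent sets of $G_y$ to those of $G$ that contain $y$. For $y\in Y$ it therefore sends some entire $k$-camp of $G_y$ into $\mathcal K$. As $G_y$ has $n-\deg(y)-1$ vertices, induction gives
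$$\Pr[\,\mathrm{Sample}(G,k)\in\mathcal K\,]\ \ge\ \beta^{-n}\sum_{y\in Y}p(y)\,\beta^{\deg(y)+1}.$$
It remains to show that the sum is at least 1.

**Case 1: $\delta+1\ge k$.** Every $y\in Y$ has $p(y)=1/(\delta+1)$ and $\deg(y)\ge\delta$. By (1), each term is at least 1.

**Case 2: $\delta+1<k$ and $v\in Y$.** The term of $v$ is $(1-\delta/k)\beta^{\delta+1}$, which is at least 1 by (2).

**Case 3: $\delta+1<k$ and $v\notin Y$.** Take $X$ from Lemma 6 and put $x=|X|$. Then $X\subseteq Y$ and $1\le x\le\delta<k$. The terms of $X$ sum to at least
$$\frac xk\,\beta^{k-x+1},$$
which is at least 1 by (2) with $j=k-x$.

This completes the induction. The camps are disjoint, so there are at most $k^{n/k}$ of them. The statement for AFs follows because the conflict graph has at most $n$ vertices. ∎

The disjoint cliques of Example 3 do not show sharpness, since they form one camp. Replacing each vertex of a disjoint union of triangles by $\lceil k/2\rceil$ non-adjacent copies does separate the extensions, but gives only $2^{O(n/k)}$ of them. The right exponent comes from matchings in graphs without short cycles.

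**Theorem 7.** *Let $k\ge3$. There are symmetric AFs $F$ with $n$ arguments and $\mu_{\mathrm{nai}}(F)\ge k$ that have*

1. *at least $\bigl(k/(e^3\ln k)\bigr)^{n/k}$ naive extensions, for infinitely many $n$;*
2. *at least $(2k)^{\lfloor n/(6k)\rfloor}$ naive extensions, for every $n$.*

*Proof of Statement 1.* Put $m=\lceil k/\ln k\rceil$ and $h=\lfloor k/2\rfloor$. Let $H$ be an $m$-regular bipartite graph with $t$ vertices on each side and no cycle shorter than $k$. Regular graphs of any degree and arbitrarily large girth exist [11]. Bipartite double covers and disjoint unions then give such an $H$ for infinitely many $t$.

The arguments of $F$ are the edges of $H$, together with a set $W_x$ of $h$ new arguments for each vertex $x$ of $H$. Two edges attack each other if they share an endpoint. An edge is also in mutual attack with all of $W_x$, for each of its endpoints $x$. Thus $n=tm+2th\le t(m+k)$.

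For a matching $M$ of $H$, let
$$S_M=M\cup\bigcup_{x\text{ not covered by }M}W_x .$$
This set is conflict-free. It attacks every edge outside $M$, through either of its endpoints, and it attacks $W_x$ for every covered $x$. So it is naive. Every conflict-free set lies in some $S_M$, so there are no other naive extensions.

Let $M\ne M'$ be matchings. The components of $M\triangle M'$ are cycles and paths. A cycle contributes at least $k$ edges to $S_M\triangle S_{M'}$. A path contributes at least one edge, and each of its two ends is covered by exactly one of $M,M'$. It therefore contributes at least $1+2h\ge k$ arguments. Hence $\mu_{\mathrm{nai}}(F)\ge k$.

Every doubly stochastic $t\times t$ matrix has permanent at least $t!/t^t$, by the theorem of Egorychev and Falikman [9]. So $H$ has at least $m^t\,t!/t^t\ge(m/e)^t$ perfect matchings. Put $L=\ln k$ and $a=L-\ln L-1$. Then $0\le a\le L$ and $m+k\le k(1+2/L)$. Therefore
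$$\frac{\ln|\mathrm{nai}(F)|}{n}\ \ge\ \frac{\ln m-1}{m+k}\ \ge\ \frac{a}{k(1+2/L)}\ \ge\ \frac{a-2}{k}\ =\ \frac1k\ln\frac{k}{e^3\ln k}.\qquad ∎$$

Statement 2 also covers values of $k$ that are linear in $n$. It follows from an encoding by Hadamard codes, which we use again in Section 5.

**Lemma 8 (⋆).** *Let $k\ge3$, and let $G$ be a graph partitioned into $t$ cliques with at most $2k-1$ vertices each. In time polynomial in $kt$, one can extend $G$ to a graph $G^*$ with at most $6kt$ vertices and the following properties.*

1. *Every independent set $I$ of $G$ is the intersection of $V(G)$ with exactly one maximal independent set $I^*$ of $G^*$, and $G^*$ has no other maximal independent sets.*
2. *If $I\ne J$, then $d(I^*,J^*)\ge k$.*

*Proof of Theorem 7, Statement 2.* Apply Lemma 8 to $t=\lfloor n/(6k)\rfloor$ disjoint cliques of size $2k-1$, which have $(2k)^t$ independent sets. Add isolated arguments until there are $n$. ∎

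**Levels of Diversity.** A *level* is a distance attained by two extensions. Theorem 4 limits the gaps between levels. We use the standard observation that a gap bounds the diameter of clusters [1].

**Corollary 9.** *Let $k\ge3$ and $\ell\ge0$ be integers. Suppose that no two naive extensions of $F$ have distance in $\{\ell+1,\dots,\ell+k-1\}$. Then the naive extensions split into at most $k^{n/k}$ groups of diameter at most $\ell$, namely the $k$-camps.*

*In particular, for every $\varepsilon>0$ there are $k$ and $\alpha>0$ such that every AF with at least $2^{\varepsilon n}$ naive extensions has a level in $\{\ell+1,\dots,\ell+k-1\}$ for each $0\le\ell\le\alpha n$.*

*Proof.* Walk from an extension $S$ in steps of size at most $k-1$. If the distance from $S$ is at most $\ell$ before a step, it is at most $\ell+k-1$ afterwards, and hence again at most $\ell$. So every $k$-camp has diameter at most $\ell$, and Theorem 4 gives the first statement.

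It follows that $|\mathrm{nai}(F)|\le k^{n/k}\sum_{j\le\ell}\binom nj$. Choose $k\ge 3$ with $(\log_2k)/k<\varepsilon/2$, and choose $0<\alpha\le1/2$ with binary entropy at most $\varepsilon/2$. For $\ell\le\alpha n$, the bound is then less than $2^{\varepsilon n}$. ∎

### 4.2 Admissible, Complete, Stable, Preferred, Semi-stable, and Stage Semantics

Conflict-free sets always form one 2-camp, since arguments can be dropped one at a time. The remaining semantics can express good error-correcting codes. The construction is a variant of the usual translation of formulas into AFs [6].

**Theorem 10.** *There are $\alpha>0$ and arbitrarily large AFs $F$ such that $|\sigma(F)|\ge2^{\alpha n}$ and $\mu_\sigma(F)\ge\alpha n$ for every $\sigma\in\{\mathrm{adm},\mathrm{comp},\mathrm{stab},\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$.*

*Proof.* By Gallager's theorem [14], there is $\gamma>0$ with the following property. For infinitely many $N$, some system of $N/2$ homogeneous equations over $\mathbb F_2$, each on six of $N$ variables, has all its solutions at pairwise distance at least $\gamma N$. Such a system has at least $2^{N/2}$ solutions. Write it as $16N$ clauses, and add the clause $x\vee\bar x$ for every variable $x$.

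Take one argument for each literal and each clause, so that $n\le19N$. Opposite literals attack each other, and each literal attacks the clauses containing it. Each clause attacks itself and every literal.

A non-empty admissible set consists of consistent literals and must attack every clause. It is therefore a total satisfying assignment. Conversely, every such assignment is stable.

Hence the stable, preferred, semi-stable and stage extensions are exactly the solutions. The only further admissible or complete set is $\emptyset$. All distances between distinct extensions are at least $\min\{2\gamma,1\}N$. ∎

For stable semantics, this behaviour needs much asymmetry. Call an argument *one-sided* if it attacks itself or attacks an argument that does not attack it back.

**Corollary 11.** *If $F$ has $b$ one-sided arguments and $k\ge3$, then*
$$c_{\mathrm{stab}}(F,k)\le k^{n/k}\sum_{j\le b}\binom nj .$$
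*In particular, $c_{\mathrm{stab}}(F,k)\le 2^{o(n)}$ if $b=o(n)$ and $k\to\infty$.*

*Proof.* Let $S$ be stable, and hence naive. For each one-sided $u$, choose a member of $S$ that equals or attacks $u$. Let $I$ be the set of chosen arguments, so $|I|\le b$.

Every naive extension $T\supseteq I$ is stable. Indeed, a one-sided $u\notin T$ is attacked by $I$. Any other $u\notin T$ is in conflict with a member of $T$, and that member attacks $u$.

Apply Theorem 4 to the conflict graph with $I$ and its neighbours removed. It shows that these sets $T$, which include $S$, meet at most $k^{n/k}$ stable $k$-camps. Summing over the possible sets $I$ gives the bound. ∎

### 4.3 Collective Attacks

In a *SETAF* [21], an attack $(B,a)$ leads from a non-empty set $B$ of arguments to an argument $a$. We call the inclusion-minimal sets of the form $B\cup\{a\}$ *conflicts*, and their maximum size the *rank*. A set is conflict-free if it contains no conflict, and naive if it is maximal with this property. Camps and minimal diversity are defined as before.

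The repairs of a database under denial constraints with at most $r$ atoms have exactly this form, with rank at most $r$ [3]. The following results therefore also apply to repairs, an application of diversity proposed in [13].

First, bounded rank still rules out exponentially many camps.

**Theorem 12 (⋆).** *Let $r\ge2$ and $k\ge3$, and suppose that*
$$\rho=r\left(\frac{(r-1)\ln k}{k}\right)^{1/(r-1)}\le1 .$$
*Then every SETAF of rank at most $r$ with $n$ arguments has at most $(2e/\rho)^{\rho n}$ naive $k$-camps. For fixed $r$ and $\varepsilon>0$, and $k=\lceil\varepsilon n\rceil$, this is $2^{O(n^{1-1/(r-1)}\log^2n)}$.*

Second, the polynomial bound of Theorem 4 does not extend to rank four. The obstruction comes from locally correctable codes.

**Theorem 13 (⋆).** *For every $r\ge4$ there are $\varepsilon>0$ and arbitrarily large SETAFs of rank at most $r$ with $2^{\Omega((\log n)^{r-2})}$ one-element naive $\lceil\varepsilon n\rceil$-camps.*

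Third, the polynomial bound does extend to every fixed rank when *all* camps have one element.

**Theorem 14 (⋆).** *Fix $r\ge2$ and $0<\varepsilon\le1$. A SETAF $F$ of rank at most $r$ with $\mu_{\mathrm{nai}}(F)\ge\varepsilon n$ has polynomially many naive extensions. For SETAFs of rank at most $r$, the condition $\mu_{\mathrm{nai}}(F)\ge\varepsilon n$ can be decided in polynomial time. Both polynomials depend on $r$ and $\varepsilon$.*

## 5 Complexity of Reasoning about Camps

We return to ordinary AFs under naive semantics.

### 5.1 Camp Representatives

**Theorem 15.** *Let $F$ be an AF with $n$ arguments, and let $k\ge3$.*

1. *With probability at least $1-e^{-n}$, the outputs of $\lceil2nk^{n/k}\rceil$ independent runs of Sample on the conflict graph meet every naive $k$-camp.*
2. *In deterministic time $k^{2n/k}n^{O(1)}$ one can compute a list $\mathcal L$ of at most $k^{2n/k}$ naive extensions that meets every naive $k$-camp.*
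3. *Given a naive extension $S\notin\mathcal L$, one can find in polynomial time a naive extension $T\ne S$ with $d(S,T)<k$.*

*Proof.* For Statement 1, Theorem 4 shows that each camp is missed with probability at most $e^{-2n}$. There are at most $k^{n/k}\le e^n$ camps.

For Statement 2, choose $v$ as in Sample, breaking ties by a fixed order. Replace the random choice by branching over all vertices of
$$B=\{v\}\cup\{y\in N(v):\deg(y)\ge k/2\}.$$
Every camp has a member that meets $B$. Indeed, if no member contains $v$, take $X$ from Lemma 6. Each $y\in X$ satisfies both $\deg(y)\ge k-|X|$ and $\deg(y)\ge\delta\ge|X|$, so $y\in B$. By induction, as in the proof of Theorem 4, the resulting list meets every camp.

To bound its length, let $\beta$ and $p$ be as in that proof. Every $y\in B$ satisfies
$$\beta^{-2(\deg(y)+1)}\le p(y).$$
If $\delta+1\ge k$, this follows from (1). Otherwise it follows from (2) when $y=v$, and from $\beta^{-k}=1/k$ when $y\ne v$. By induction, the recursion has at most
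$$\sum_{y\in B}\beta^{2(n-\deg(y)-1)}\le\beta^{2n}\sum_{y\in B}p(y)\le k^{2n/k}$$
leaves. Its depth is at most $n$.

For Statement 3, follow the recursion. As long as $S$ contains some $y\in B$, pass to $G_y$ and $S\setminus\{y\}$. Since the original set is not in $\mathcal L$, we stop at a non-empty graph with $S\cap B=\emptyset$. In this graph, extend $(S\setminus N(v))\cup\{v\}$ to a maximal independent set $T\neq S$.

While $S,T$ do not form an exchange, replace $T$ by the set $Q$ from the proof of Lemma 5. This enlarges $S\cap T$ and keeps $T\ne S$. After at most $n$ replacements we have an exchange with $S\setminus T\subseteq N(v)$. Any $y\in S\setminus T$ lies outside $B$, so
$$|S\setminus T|\le\delta\le\deg(y)<k/2\qquad\text{and}\qquad|T\setminus S|\le\deg(y)<k/2 .$$
Adding the previously chosen vertices to $T$ gives the required extension. ∎

The lists may contain several members of one camp. We do not determine which entries belong together.

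### 5.2 Minimal Diversity

**Theorem 16.** *Let $F$ be an AF with $n$ arguments and at least two naive extensions, and let $k\ge3$. In time $k^{4n/k}n^{O(1)}$ one can find two distinct naive extensions at distance at most $\max\{\mu_{\mathrm{nai}}(F),k-1\}$.*

*In particular, for $0<\varepsilon\le1$, a pair at distance at most $\max\{\mu_{\mathrm{nai}}(F),\varepsilon n\}$ can be found in time $n^{O(1/\varepsilon)}$.*

*Proof.* Compute the list $\mathcal L$ of Theorem 15. Maximal independent sets can be enumerated with polynomial delay [17, 23]. Run such an enumeration until it ends or produces a set outside $\mathcal L$, which takes at most $|\mathcal L|+1$ outputs.

If a set outside $\mathcal L$ appears, Statement 3 of Theorem 15 gives a pair at distance less than $k$. Otherwise $\mathcal L$ contains all naive extensions, and comparing all pairs gives a closest one.

For the last statement, take $k=\lceil\varepsilon n\rceil$ if $\varepsilon n>2$, and use exhaustive search otherwise. ∎

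So the algorithm is exact whenever the minimal diversity is at least $\varepsilon n$. Its running time cannot be improved to $f(\varepsilon)\,n^{O(1)}$ with computable $f$ unless $\mathrm{FPT}=\mathrm W[1]$. This follows by taking $\varepsilon=1/\lceil 2n/k\rceil$ in the next theorem.

**Theorem 17 (⋆).** *Given a symmetric AF $F$ with $n$ arguments and an integer $k\ge3$, distinguishing $\mu_{\mathrm{nai}}(F)=2$ from $\mu_{\mathrm{nai}}(F)\ge k$ is W[1]-hard for the parameter $\lceil n/k\rceil$.*

**A Note on Maximal Diversity.** Deciding whether two naive extensions are at least a given distance apart is NP-complete [13]. A gap in the levels helps with this problem too. Under the hypothesis of Corollary 9, every naive extension is within distance $\ell$ of a member of $\mathcal L$. The farthest pair in $\mathcal L$ is then within $2\ell$ of the maximal diversity. For gaps of linear width, this takes polynomial time.

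## 6 Conclusion

The naive extensions of an AF with $n$ arguments form at most $k^{n/k}$ $k$-camps for every $k\ge3$, and the exponent is asymptotically sharp. The bound separates naive semantics from six other standard semantics. It also restricts the gaps between levels of diversity and gives an additive approximation scheme for minimal diversity.

Two gaps remain. For ordinary AFs and large $n$, the optimal base of the exponent $n/k$ lies between $k/(e^3\ln k)$ and $k$, and we do not know whether the logarithm is needed. For collective attacks, Theorems 12 and 13 are far apart. The first undecided case is rank three: is the number of naive camps at linear distance polynomial there?

## A Complete Proof Details

### A.1 Proofs of Section 4.1

**Proof of Lemma 8.** Let $V_1,\dots,V_t$ be the cliques, and choose $s$ with $2k\le2^s<4k$. Label the vertices of each $V_i$ by distinct non-zero vectors of $\mathbb F_2^s$. For each $i$, add a new copy $W_i$ of $\mathbb F_2^s$, and join $a\in V_i$ to $u\in W_i$ if $\langle a,u\rangle=1$. The resulting graph $G^*$ has at most $6kt$ vertices.

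For an independent set $I$ of $G$, let $a_i$ be the label of its vertex in $V_i$, with $a_i=0$ if there is none. Put
$$I^*=I\cup\bigcup_{i}\{u\in W_i:\langle a_i,u\rangle=0\}.$$
This set is independent, and every vertex of $W_i\setminus I^*$ has a neighbour in $I$. Now let $a\in V_i\setminus I$. If $I$ meets $V_i$, then $a$ has a neighbour in $I$. Otherwise $W_i\subseteq I^*$, and $a$ has a neighbour in $W_i$ because its label is non-zero. So $I^*$ is maximal.

Every independent set $S$ of $G^*$ lies in $(S\cap V(G))^*$, which proves Statement 1.

Distinct sets $I,J$ have different labels $a_i\ne a_i'$ for some $i$. The two linear forms disagree on half of $\mathbb F_2^s$. So $I^*$ and $J^*$ differ in $2^{s-1}\ge k$ vertices of $W_i$. ∎

### A.2 Proofs of Section 4.3

Throughout this section, $q=r-1$.

**Proof of Theorem 12.** Put $p=\rho/r$. Then $p<1$ and $p\ge p^q=(q\ln k)/k\ge1/k$.

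Order the arguments linearly. Say that $T$ *precedes* $S$ if the first argument of $S\triangle T$ lies in $T$. Let $S$ be the first member of its $k$-camp in this order. We show that $S$ has a short description.

A *blocker* of $u\notin S$ is a set $B\subseteq S$ such that $B\cup\{u\}$ is a conflict. Blockers have at most $q$ elements. By maximality, every $u\notin S$ has a blocker, and we fix one, $B(u)$. Give each $w\in S$ the weight
$$\omega(w)=1+|\{u\notin S:w\in B(u)\}| ,$$
and write $\omega(X)$ for the total weight of $X\subseteq S$. Then $\omega(S)\le qn$.

**Claim.** *Let $v\notin S$. If $X\subseteq S$ meets every blocker of $v$ and contains only arguments later than $v$, then $\omega(X)\ge k$.*

*Proof of Claim.* The set $(S\setminus X)\cup\{v\}$ is conflict-free, so it extends to a naive extension $T$. We have $v\in T\setminus S$ and $S\setminus T\subseteq X$, so $T$ precedes $S$. Hence $T$ lies in another camp, and $d(S,T)\ge k$.

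For every $u\in T\setminus S$, the set $B(u)$ is not contained in $T$ and therefore meets $X$. It follows that $d(S,T)\le\omega(X)$. ◁

Form a random set $U\subseteq S$ by including each $w$ independently with probability $\min\{1,p\,\omega(w)\}$. Call $v\notin S$ *covered* if it has a blocker whose elements are all earlier than $v$ or in $U$. We show that each $v\notin S$ is uncovered with probability at most $p$.

For a blocker $B$ of $v$, let $B^\circ$ consist of those $w\in B$ that are later than $v$ and satisfy $p\,\omega(w)<1$. Then $v$ is covered whenever some $B^\circ$ lies in $U$. We may thus assume that every $B^\circ$ is non-empty.

Take a maximal family of pairwise disjoint sets $B_1^\circ,\dots,B_s^\circ$. Their union meets every blocker of $v$, so $\sum_i\omega(B_i^\circ)\ge k$ by the Claim. All weights are at least 1, and hence
$$\Pr[B_i^\circ\subseteq U]\ \ge\ p^q\max_{w\in B_i^\circ}\omega(w)\ \ge\ \frac{p^q}{q}\,\omega(B_i^\circ).$$
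These events are independent. So $v$ is uncovered with probability at most $\exp(-p^qk/q)=1/k\le p$.

Let $D$ be the set of uncovered arguments outside $S$. The expectation of $|U|+|D|$ is at most $pqn+pn=\rho n$. Fix an outcome with $|U|+|D|\le\rho n$.

The pair $(U,D)$ determines $S$ by a scan in the given order. Indeed, let $S_{<v}$ be the part of $S$ before $v$. Then $v\in S$ if and only if $v\notin D$ and $S_{<v}\cup U\cup\{v\}$ is conflict-free.

As $U$ and $D$ are disjoint, the number of camps is at most
$$\sum_{j\le\rho n}2^j\binom nj\ \le\ \Bigl(\frac2\rho\Bigr)^{\rho n}(1+\rho)^n\ \le\ \Bigl(\frac{2e}\rho\Bigr)^{\rho n}.$$
Substituting $k=\lceil\varepsilon n\rceil$ gives the asymptotic statement. ∎

**Proof of Theorem 13.** We use the standard local correction of Reed–Muller codes along lines. Fix a finite field $\mathbb F$ of size $Q\ge r$. The arguments are the pairs $(x,a)\in\mathbb F^s\times\mathbb F$, so $n=Q^{s+1}$. For each polynomial $f$ in $s$ variables of total degree at most $r-2$, put
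$$S_f=\{(x,f(x)):x\in\mathbb F^s\}.$$

The conflicts are the inclusion-minimal sets of at most $r$ arguments that lie in no $S_f$. Every single argument lies in some $S_f$. So each conflict has at least two elements and can be written as a collective attack. Each $S_f$ is conflict-free. It is naive because $(x,a)$ and $(x,f(x))$ form a conflict whenever $a\ne f(x)$.

Let $T\ne S_f$ be naive. Then $T$ contains some $(x,a)$ with $a\ne f(x)$. On each line through $x$, choose $r-1$ points other than $x$. The values at these points determine the value at $x$ for every polynomial of degree at most $r-2$. So the corresponding $r-1$ arguments of $S_f$, together with $(x,a)$, contain a conflict, and $T$ omits one of those $r-1$ arguments.

There are $(Q^s-1)/(Q-1)\ge n/Q^2$ lines through $x$, and they meet only in $x$. Hence $d(S_f,T)\ge n/Q^2$. With $\varepsilon=Q^{-2}$, each $S_f$ is thus a camp by itself.

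The multilinear monomials of degree $r-2$ are linearly independent as functions. So there are at least $Q^{\binom s{r-2}}=2^{\Omega((\log n)^{r-2})}$ distinct sets $S_f$. ∎

**Proof of Theorem 14.** A *$t$-cube* consists of a set $J$ and two-element sets $P_1,\dots,P_t$, all pairwise disjoint, with the following property: for $Z\subseteq\bigcup_iP_i$, the set $J\cup Z$ is conflict-free if and only if $Z$ contains no $P_i$. We call these sets $Z$ *selections*.

Let $\mathcal H$ be the family of conflicts. A $tK_2$-minor of $\mathcal H$ is given by disjoint sets $D$ and $J$ for which the minimal members of
$$\{E\setminus J:E\in\mathcal H,\ E\cap D=\emptyset\}$$
are $t$ disjoint pairs. These pairs form a $t$-cube with $J$. Yolov [25, Theorem 1.5] proves that if $\mathcal H$ has rank at most $r$ and no $tK_2$-minor, then the number of maximal conflict-free sets is at most
$$\sum_{j=0}^{(t-1)(2r-3)2^{r-2}}\binom{|\mathcal H|}{j}\binom r2^{j}.$$
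Since $|\mathcal H|\le(n+1)^r$, this is polynomial in $n$ for fixed $r$ and $t$. The counting statement thus follows from the next claim.

**Claim.** *Put $s=\lfloor6^q\ln(1/\varepsilon)\rfloor+1$ and $t=2^{s+1}q$. If $F$ has a $t$-cube, then $\mu_{\mathrm{nai}}(F)<\varepsilon n$.*

*Proof of Claim.* Call $u\notin J$ *open* if $J\cup\{u\}$ is conflict-free. Enlarging $J$ never creates open arguments. We perform $s$ rounds, each of which halves the number of pairs and removes a fixed fraction of the open arguments. At the start of each round, the number $t'$ of pairs is even and at least $4q$.

First, add arguments outside the pairs to $J$ for as long as the result is still a cube. After this, every open $u$ has a selection $Z_u$ with $|Z_u|\le q$ such that $J\cup Z_u\cup\{u\}$ contains a conflict. If $u$ lies in a pair, let $Z_u$ consist of its partner. Otherwise $u$ could not be added, so $J\cup Z\cup\{u\}$ contains a conflict for some selection $Z$. This conflict contains $u$, and we let $Z_u$ be its intersection with $Z$.

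Next, choose half of the pairs uniformly at random. Add a uniformly random element of each chosen pair to $J$, and discard these pairs. The result is again a cube. The probability that all of $Z_u$ enters $J$ is
$$\prod_{i=0}^{|Z_u|-1}\frac12\cdot\frac{t'/2-i}{t'-i}\ \ge\ 6^{-q},$$
because $t'\ge4q$. In that event, $u$ is no longer open. We fix an outcome in which the number of open arguments is multiplied by at most $1-6^{-q}$.

After $s$ rounds, at most $n(1-6^{-q})^s<\varepsilon n$ arguments are open, and some pair $\{a,b\}$ remains. Extend $J\cup\{a\}$ and $J\cup\{b\}$ to naive extensions. They are distinct because $J\cup\{a,b\}$ contains a conflict, and they differ only in open arguments. ◁

For the decision problem, note that naive extensions are the complements of the minimal transversals of $\mathcal H$. For bounded rank, these can be listed in time polynomial in the size of the input and the output [10]. Run this algorithm for the time that suffices when the polynomial bound above holds. If it does not finish, then $\mu_{\mathrm{nai}}(F)<\varepsilon n$. If it finishes, compare all pairs. ∎

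### A.3 Proofs of Section 5.2

**Proof of Theorem 17.** We reduce from Multicoloured Independent Set. Let $G$ be partitioned into cliques $V_1,\dots,V_t$, and put $k=\max\{3,|V_1|,\dots,|V_t|\}$.

Start from the graph $G^*$ of Lemma 8. Add two adjacent vertices $z$ and $z'$. For each $i$, add an independent set $Z_i$ of $k$ vertices, each adjacent to $z$ and to all of $V_i$. The resulting symmetric AF $F$ has $n\le7kt+2$ arguments, so $\lceil n/k\rceil\le7t+1$.

For each independent set $I$ of $G$, the two sets
$$I^*\cup\{z\}\qquad\text{and}\qquad I^*\cup\{z'\}\cup\bigcup_{i:\,I\cap V_i=\emptyset}Z_i$$
are naive. Conversely, a naive extension $S$ contains exactly one of $z$ and $z'$, since $z$ is the only neighbour of $z'$. With $I=S\cap V(G)$, the construction of $I^*$ shows that $S$ lies in one of the two displayed sets. By maximality, it equals that set.

Extensions with different sets $I$ are at distance at least $k$, by Lemma 8. The two extensions with the same $I$ are at distance
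$$2+k\cdot|\{i:I\cap V_i=\emptyset\}| .$$
Hence $\mu_{\mathrm{nai}}(F)=2$ if some independent set of $G$ meets every $V_i$, and $\mu_{\mathrm{nai}}(F)\ge k$ otherwise. ∎
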